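# Reactive Cash Transfers Achieve at Least Half of the Optimal Saving for Initially Poor Households

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cash transfer programme has to decide who may be paid and how much. In the household capital model of Kovacevic and Pflug (2011), Azcue, Constantinescu, Flores-Contró and Muler (2025) found numerically that maintaining capital above a threshold higher than the poverty line can be much cheaper than restoring it to the line. They read this as an advantage of preventive over reactive transfers. Their comparison changes both the timing and the size of the payments, and we separate the two effects. Call a strategy reactive if it pays only at or below the poverty line, in any amount. Let $C$ be the expected discounted cost of restoring capital to the line, $R$ the least reactive cost, and $V$ the least cost overall. For a household that starts at or below the poverty line, we prove the lower bound $V\ge 2R-C$, for all parameter values and every distribution of the proportional losses. Thus at least half of the optimal saving $C-V$ requires no prevention. If eligibility extends a fraction $\beta$ of the way from the poverty line to the optimal threshold, the guaranteed share is $(1+\beta)/2$. These constants cannot be improved, even for $Beta(\alpha,1)$ remaining proportions of capital. For households that start above the poverty line, an example shows that reactive strategies guarantee no positive share.

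***Keywords—*** Cash transfers; targeting; proportional losses; capital injections; sharp lower bound.

## 1 Introduction

Social assistance can fight a poverty trap in two ways. It can widen eligibility, so that vulnerable households are helped before they become poor. It can also pay only the poor, but pay enough for them to start accumulating capital. The first approach is studied by Ikegami et al. (2018), and evidence on the second is given by Balboni et al. (2022). The distinction matters for targeting, because only the first requires the government to identify and pay households above the poverty line.

We study this choice in the model of Kovacevic and Pflug (2011), where capital grows above a poverty line $x^*$ and suffers proportional losses at Poisson times. Much of the work on this model concerns the time at which a household falls into poverty. Under distributional assumptions, Henshaw et al. (2023) compute the probability of this event, and Flores-Contró (2026) computes the Gerber–Shiu function. Flores-Contró and Arnold (2024) examine the effect of direct transfers in a variant of the model.

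The closest work is Azcue et al. (2025), who minimise the expected discounted transfers needed to keep capital at or above $x^*$. Their benchmark, with cost $C$, restores capital exactly to $x^*$. In many of their examples, the optimal cost $V$ is attained by topping capital up to a level $y^\star>x^*$ whenever it falls below that level. They conclude that preventive transfers are cheaper than reactive ones.

However, the benchmark leaves the household at the one admissible level where its capital cannot grow. A government that pays only the poor could lift them higher. We therefore consider the least cost $R$ over *all* strategies that pay only at or below $x^*$. The saving splits as
$$C-V=(C-R)+(R-V),$$
and only the second term is due to prevention.

Our main result, Theorem 4.1, is that
$$V(x)\ \ge\ 2R(x)-C(x),\qquad 0\le x\le x^*, \tag{1.1}$$
for all parameter values and every loss distribution. Equivalently, $R-V\le C-R$. One simple rule secures half of the saving: wait until the household is poor, and then lift it to $y^\star$. More generally, placing the eligibility line at $x^*+\beta(y^\star-x^*)$, with $0\le\beta<1$, secures the share $(1+\beta)/2$. Theorem 5.1 shows that this share is best possible for every such $\beta$.

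Two further results describe the scope of the bound. For $x\le x^*$ we also have $x+R(x)\le e\,(x+V(x))$, so the reactive share tends to one whenever $C(0)/V(0)\to\infty$. For $x>x^*$, in contrast, the reactive share can be arbitrarily small and $R(x)/V(x)$ arbitrarily large.

Early capital injections have also been studied in dividend problems. They can be optimal when injections below zero are more expensive (Loeffen and Palmowski, 2026), or when financing costs rise over time (Xu et al., 2026). Jasso-Fuentes et al. (2026) prove the existence of optimal injections for a microlending group. To our knowledge, no sharp bound on the cost of forbidding early injections was available for the present model.

The proof borrows three ideas. Strategies with a trigger level and a target level are the $(s,S)$ policies of inventory theory (Scarf, 1960). Power series built from products of a Laplace exponent are standard for exponential functionals of spectrally negative Lévy processes (Patie, 2008, 2012; Minchev and Savov, 2025). Integrating the subadditivity of a renewal function is the device behind the inequality of Lorden (1970). That device relies on spatial homogeneity, which fails here because richer households both grow faster and lose more. The main step of this paper is a substitute for homogeneity that holds up to the optimal threshold (Propositions 4.1 and 4.2).

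Section 2 sets up the problem. Section 3 identifies $V$, a preparatory step that is needed because Azcue et al. (2025) verify the optimality of thresholds only in examples. Section 4 proves the lower bound, and Section 5 proves that it is sharp. Section 6 treats large savings and households above the poverty line. Section 7 adds microinsurance, and Section 8 concludes. The lemmas are proved in Appendix A.

## 2 The Control Problem with an Eligibility Line

### 2.1 The Capital Process

Fix positive constants $r$, $\lambda$, $\delta$ and $x^*$. Losses occur at the jump times $\tau_i$ of a Poisson process with intensity $\lambda$. The remaining proportions $Z_i\in(0,1)$ are independent copies of a random variable $Z$, and are independent of the loss times. We write $G_Z$ for the distribution function of $Z$ and $\mu$ for its mean. No regularity of $G_Z$ is assumed. Without transfers, capital satisfies $dX_t=r[X_t-x^*]^+dt$ between losses, and $X_{\tau_i}=Z_iX_{\tau_i^-}$.

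A strategy $\pi=(S_t)_{t\ge0}$ records cumulative transfers. It is adapted, non-decreasing and right-continuous, with $S_{0^-}=0$. It is *admissible* for initial capital $x\ge 0$ if the controlled capital
$$X^\pi_t=x+r\int_0^t(X^\pi_u-x^*)\,du-\sum_{\tau_i\le t}(1-Z_i)X^\pi_{\tau_i^-}+S_t$$
is at least $x^*$ for all $t\ge0$. Its cost is $\mathbb E\big[\int_{0^-}^\infty e^{-\delta t}dS_t\big]$, and $V(x)$ is the infimum of this cost over admissible strategies.

The *threshold strategy* with level $y\ge x^*$ raises capital to $y$ whenever it is below $y$. We denote its cost by $V_y$, and put $C=V_{x^*}$. Write
$$m=\lambda(1-\mu),\qquad \kappa=r-m-\delta .$$
A household kept at $x^*$ loses capital at the mean rate $mx^*$. Hence
$$C(x)=x^*-x+\frac{mx^*}{\delta},\qquad 0\le x\le x^*. \tag{2.1}$$

### 2.2 Preventive vs Reactive Transfers

**Definition 2.1.** *Let $s\ge x^*$. An admissible strategy has eligibility line $s$ if $S$ increases only by jumps, and $X^\pi_t-\Delta S_t\le s$ whenever $\Delta S_t>0$. The infimum of the cost over these strategies is $R_s(x)$. A strategy is reactive if it has eligibility line $x^*$, and we write $R=R_{x^*}$.*

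The simplest example is the *two-level strategy* $(s,y)$, with $y>s$. It raises capital to $y$ whenever capital is at most $s$, and pays nothing otherwise. Its cost $V_{s,y}$ is bounded by $y(1+\lambda/\delta)$, as is $V_y$.

Clearly $V\le R_s\le R\le C$. A household that starts at $x\le x^*$ is eligible, and must be brought to some level at least $x^*$ at time zero. Therefore
$$x+V(x),\quad x+R_s(x)\quad\text{and}\quad x+C(x)\quad\text{are constant on }[0,x^*]. \tag{2.2}$$

All costs scale linearly with the unit of capital. **From now on we take $x^*=1$**, except where $x^*$ is written explicitly. The discounted generator is
$$\mathcal Lf(x)=r(x-1)f'(x)-(\lambda+\delta)f(x)+\lambda\,\mathbb E[f(xZ)],\qquad x\ge1,$$
with the derivative term omitted at $x=1$. For the uncontrolled process and $w\ge1$, define
$$T_w=\inf\{t\ge0:X_t\le w\},\qquad N_w(x)=\mathbb E_x\Big[\int_0^{T_w}e^{-\delta t}dt\Big].$$
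Terms discounted from an infinite time are zero. The next two lemmas are of a standard kind (compare Sections 3 and 4 of Azcue et al., 2025). They are proved in Appendices A.1 and A.2.

**Lemma 2.1.** *(a) For $w\ge 1$, the function $N_w$ is bounded, non-decreasing and zero on $[0,w]$. It is locally Lipschitz on $(w,\infty)$, where $\mathcal LN_w=-1$ almost everywhere.*

*(b) For $y>1$, the function $V_y$ is continuous, and equals $V_y(y)+y-x$ on $[0,y]$. It is continuously differentiable on $[y,\infty)$, where $\mathcal LV_y=0$.*

**Lemma 2.2.** *Let $f:[0,\infty)\to\mathbb R$ be bounded and locally Lipschitz. Suppose that, apart from finitely many points of $(1,\infty)$, it is continuously differentiable on $(1,\infty)$ and satisfies $\mathcal Lf\ge0$ on $[1,\infty)$.*

*(a) If $x+f(x)$ is non-decreasing, then $f\le V$.*

*(b) If $y+f(y)\ge x+f(x)$ whenever $x\le s$ and $y\ge x$, then $f\le R_s$.*

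## 3 Analysis of $V$: The Optimal Threshold and the Optimal Saving

We first dispose of the case in which nothing can be saved.

**Proposition 3.1.** *If $\kappa\le0$, then $V=R=C$ on $[0,1]$.*

*Proof.* Let $f(x)=(1+m/\delta-x)^+$. For $1\le x<1+m/\delta$ we have $\mathcal Lf(x)=-\kappa(x-1)\ge0$. For $x>1+m/\delta$ we have $\mathcal Lf(x)=\lambda\mathbb E[f(xZ)]\ge0$. Lemma 2.2(a) gives $f\le V$, and $f=C$ on $[0,1]$ by (2.1). ∎

For the rest of this section, assume $\kappa>0$. The function
$$\psi(\theta)=r\theta-\lambda\big(1-\mathbb E[Z^\theta]\big),\qquad\theta\ge0,$$
is convex, with $\psi(0)=0$ and $\psi(1)=\delta+\kappa$. Hence $\psi(\Phi)=\delta$ for exactly one $\Phi>0$. Moreover, $\Phi<1$ and $\psi>\delta$ on $(\Phi,\infty)$. Set
$$a_0=1,\qquad a_n=\frac{r(\Phi+n-1)}{\psi(\Phi+n)-\delta}\,a_{n-1}\quad(n\ge1).$$
These numbers are positive and $a_n/a_{n-1}\to1$. For $x>1$ we can therefore define
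$$H(x)=\sum_{n\ge0}a_nx^{-\Phi-n},\qquad B(x)=\sum_{n\ge0}\frac{a_n\,x^{1-\Phi-n}}{\Phi+n-1},\qquad h=-H',\qquad\eta=\frac hH. \tag{3.1}$$
The functions $H$, $h$ and $\eta$ are positive, and $B'=-H$.

**Lemma 3.1.** *For $x>1$,*
$$\lambda\,\mathbb E\big[H(x)-H(x/Z)\big]=r(x-1)h(x)-\delta H(x), \tag{3.2}$$
$$\lambda\,\mathbb E\Big[Z\int_x^{x/Z}H(u)\,du\Big]=r(x-1)H(x)+\kappa B(x). \tag{3.3}$$
*The functions $\eta(x)$, $x\eta(x)$ and $-xh'(x)/h(x)$ are non-increasing. The function $B$ has exactly one zero $y^\star$ in $(1,\infty)$, and $B>0$ on $(1,y^\star)$.*

For $y>1$, let $\xi_y$ be a random variable independent of $Z$, with $\mathbb P(\xi_y>u)=H(u)/H(y)$ for $u\ge y$. Define
$$\mathcal Mf(y)=\lambda\,\mathbb E\big[f(y\wedge Z\xi_y)\big]-(\lambda+\delta)f(y).$$
The value $\mathcal Mf(y)$ depends only on the restriction of $f$ to $[0,y]$. This operator plays the role of the descending ladder process in fluctuation theory: by the next lemma, it eliminates the excursions above $y$.

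**Lemma 3.2.** *Let $y>1$. Let $f$ be a bounded Borel function on $[0,\infty)$ that is locally Lipschitz on $[y,\infty)$, with $\mathcal Lf$ essentially bounded there. Then $\mathbb E[\mathcal Lf(\xi_y)]=\mathcal Mf(y)$.*

Lemmas 3.1 and 3.2 are proved in Appendices A.3 and A.4.

**Proposition 3.2.** *If $\kappa>0$, then $V=V_{y^\star}$. This function is continuously differentiable, and*
$$\mathcal LV(x)=\kappa\,(y^\star-x)^+\quad\text{for }x\ge1, \tag{3.4}$$
$$C(x)-V(x)=\frac{\kappa}{\delta}\,(y^\star-1)\quad\text{for }x\le1. \tag{3.5}$$

*Proof.* By Lemmas 2.1(b) and 3.2, $\mathcal MV_y(y)=0$ for $y>1$. That is, $\delta V_y(y)=\lambda\mathbb E[(y-Z\xi_y)^+]$. For fixed $z\in(0,1)$,
$$\mathbb E[(y-z\xi_y)^+]=y(1-z)-\frac z{H(y)}\int_y^{y/z}H(u)\,du .$$
Using (3.3) and $B(y^\star)=0$, we obtain
$$\delta V_{y^\star}(y^\star)=my^\star-r(y^\star-1). \tag{3.6}$$
Let $\ell(x)=V_{y^\star}(y^\star)+y^\star-x$. By (3.6), $\mathcal L\ell(x)=\kappa(y^\star-x)$. Since $V_{y^\star}=\ell$ on $[0,y^\star]$, the function $V_{y^\star}$ satisfies (3.4).

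Put $W=V_{y^\star}-\ell$. Then $W=0$ on $[0,y^\star]$, and $\mathcal LW(x)=\kappa(x-y^\star)$ for $x\ge y^\star$. The last equation reads
$$r(x-1)W'(x)=\kappa(x-y^\star)+\int_{y^\star}^x\big(\delta+\lambda G_Z(v/x)\big)W'(v)\,dv. \tag{3.7}$$
This is a Volterra equation for $W'$ with non-negative forcing and a non-negative, locally bounded kernel. Its Neumann series shows that $W'\ge0$. Also, $W'(y^\star)=0$.

Thus $V_{y^\star}$ is continuously differentiable and $x+V_{y^\star}(x)$ is non-decreasing. Lemma 2.2(a) gives $V_{y^\star}\le V$, so the two functions are equal. Finally, (3.5) follows from (2.1) and (3.6). ∎

## 4 Two-Level Strategies and the Lower Bound

By (3.4), leaving a household below $y^\star$ creates excess cost at the rate $\kappa(y^\star-X_t)$. The benchmark keeps a poor household at the largest possible distance $y^\star-1$ for ever, which explains (3.5). We show that, under the two-level strategy $(s,y^\star)$, the discounted average of $(y^\star-X_t)^+$ is at most $(y^\star-s)/2$.

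For $\kappa>0$, $v>1$ and $0\le w\le v$, let
$$k(v,w)=\lambda\,\mathbb P(Z\xi_v\le w)=\lambda\,\mathbb E[k_Z(v,w)],\qquad\text{where}\quad k_z(v,w)=1-\frac{H(v\vee(w/z))}{H(v)} .$$
This is the rate at which $\mathcal M$ sends $v$ into $[0,w]$. If it depended only on $v-w$, the next inequality would be an identity.

**Proposition 4.1.** *If $\kappa>0$ and $1\le t<x\le y^\star$, then*
$$\int_t^xk(x,w)\,dw\le\int_t^xk(v,t)\,dv. \tag{4.1}$$

*Proof.* For $z\in(0,1)$ and $v>t$, put $\Gamma_z(v)=\int_t^vk_z(v,w)\,dw$. This function is locally Lipschitz in $v$ and tends to zero as $v\downarrow t$. Almost everywhere,
$$\Gamma_z'(v)=1-\frac{H(v/z)}{H(v)}-\frac{z\eta(v)}{H(v)}\int_{v\vee(t/z)}^{v/z}H(u)\,du .$$
Hence $k_z(v,t)-\Gamma_z'(v)=\Theta_t(z)/H(v)$, where, with the dependence on $v$ suppressed,
$$\Theta_t(z)=\int_{v\vee(t/z)}^{v/z}\big(z\eta(v)-\eta(u)\big)H(u)\,du .$$
Since $\Theta_t(z)/H(v)\ge-1$, Tonelli's theorem shows that the right side of (4.1) minus the left side equals
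$$\lambda\int_t^x\frac{\mathbb E[\Theta_t(Z)]}{H(v)}\,dv .$$
It suffices to fix $v\in(t,y^\star]$ and prove that $\mathbb E[\Theta_t(Z)]\ge0$. We compare $\Theta_t$ with $\Theta_0$, the same integral taken over all of $(v,v/z)$.

*Step 1: $\Theta_0$ has positive mean.* By (3.2) and (3.3),
$$\lambda\,\mathbb E[\Theta_0(Z)]=\delta H(v)+\kappa\,\eta(v)B(v)>0 .$$
This is the only place where $v\le y^\star$ is used.

*Step 2: if $\Theta_0(z_1)<0$, then $\Theta_0(z)<0$ for all $z\le z_1$.* For $u\ge v$, let
$$g(u)=u\,\Theta_0(v/u)=v\eta(v)\int_v^uH(w)\,dw-u\big(H(v)-H(u)\big).$$
Then $g(v)=g'(v)=0$, and
$$g''(u)=h(u)\Big[-\frac{uh'(u)}{h(u)}-2-v\eta(v)\Big].$$
The bracket is non-increasing in $u$ by Lemma 3.1. So $g$ is first convex and then concave, where either part may be empty. It is non-negative on the convex part. By concavity, once it becomes negative it stays negative, which proves the claim.

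*Step 3: truncation.* Let
$$A=\big\{z\in(0,1):z\eta(v)<\eta(v\vee(t/z))\big\}.$$
This set contains $[t/v,1)$. For $z<t/v$, its defining condition is $t\eta(v)<(t/z)\,\eta(t/z)$, and the right side is non-decreasing in $z$ by Lemma 3.1. Hence $A$ is an interval with right endpoint $1$.

Recall that $\eta$ is non-increasing. If $z\in A$, the integrand of $\Theta_0(z)$ is negative on $(v,v\vee(t/z))$, so $\Theta_t(z)\ge\Theta_0(z)$. If $z\notin A$, the integrand of $\Theta_t(z)$ is non-negative. Therefore
$$\mathbb E[\Theta_t(Z)]\ge\mathbb E\big[\Theta_0(Z)\mathbf 1_{\{Z\in A\}}\big].$$
If $\Theta_0\ge0$ on $A$, the right side is non-negative. Otherwise, Step 2 shows that $\Theta_0<0$ outside $A$. The right side is then at least $\mathbb E[\Theta_0(Z)]$, which is positive by Step 1. ∎

We now turn this into a statement about passage times. On average over $w\in(s,x)$, the descent from $w$ to $s$ takes no more discounted time than the descent from $x$ to $w$.

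**Proposition 4.2.** *If $\kappa>0$ and $1\le s<x\le y^\star$, then*
$$\int_s^xN_s(w)\,dw\le\int_s^xN_w(x)\,dw. \tag{4.2}$$

*Proof.* For $x\in[0,y^\star]$, define
$$I(x)=\int_0^xN_s(w)\,dw,\qquad K(x)=\int_s^{y^\star}N_w(x)\,dw .$$
Both functions are bounded and vanish on $[0,s]$. For $x>s$ they are the two sides of (4.2).

By Lemmas 2.1(a) and 3.2, $\mathcal MN_w(x)=-1$ for $x>w$. For $1<x\le w$ we have $\mathcal MN_w(x)=0$. Integrating over $w$ gives
$$-\mathcal MK(x)=x-s,\qquad s<x\le y^\star .$$

Let $\nu$ be the measure on $[s,\infty)$ with $\nu([s,v))=N_s(v)$. It may have an atom at $s$. The identity $\mathcal MN_s(v)=-1$ becomes
$$\delta N_s(v)+\int_{[s,v)}k(v,t)\,\nu(dt)=1,\qquad v>s. \tag{4.3}$$
Using Proposition 4.1 and then (4.3), we obtain for $s<x\le y^\star$
$$\begin{aligned}
-\mathcal MI(x)&=\delta I(x)+\int_s^xk(x,w)N_s(w)\,dw\\
&=\delta I(x)+\int_{[s,x)}\int_t^xk(x,w)\,dw\,\nu(dt)\\
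&\le\delta I(x)+\int_{[s,x)}\int_t^xk(v,t)\,dv\,\nu(dt)=x-s .
\end{aligned}$$
Thus $\mathcal M(I-K)\ge0$ on $(s,y^\star]$.

Let $\sigma=\sup_{[0,y^\star]}(I-K)$, which is finite and non-negative. The definition of $\mathcal M$ gives $(\lambda+\delta)(I-K)\le\lambda\sigma$ on $(s,y^\star]$, and this is trivial on $[0,s]$. Hence $\sigma=0$. ∎

We can now prove the main result, which we state for a general poverty line.

**Theorem 4.1.** *Let $r,\lambda,\delta,x^*>0$, and let $Z$ have any distribution on $(0,1)$. Then*
$$V(x)\ge2R(x)-C(x),\qquad0\le x\le x^*. \tag{4.4}$$
*Moreover, suppose that $\kappa>0$, and let $y^\star>x^*$ be the optimal threshold of Proposition 3.2. Then, for every $s\in[x^*,y^\star)$ and every $x\le x^*$,*
$$R_s(x)-V(x)\le V_{s,y^\star}(x)-V(x)\le\frac12\cdot\frac{y^\star-s}{y^\star-x^*}\,\big(C(x)-V(x)\big). \tag{4.5}$$

*Proof.* If $\kappa\le0$, then (4.4) follows from Proposition 3.1. If $\kappa>0$, it follows from (4.5) with $s=x^*$. It remains to prove the second inequality in (4.5). Take $x^*=1$, write $y=y^\star$, and let
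$$Q=\mathbb E_y\Big[\int_0^{T_s}e^{-\delta t}(y-X_t)^+dt\Big].$$
Dynkin's formula with (3.4), and the strong Markov property, give respectively
$$V(y)=\mathbb E_y\big[e^{-\delta T_s}V(X_{T_s})\big]-\kappa Q,\qquad V_{s,y}(y)=\mathbb E_y\big[e^{-\delta T_s}V_{s,y}(X_{T_s})\big].$$
Both strategies move any capital in $[0,s]$ to $y$. So $V_{s,y}-V$ takes a single value $d$ on $[0,s]\cup\{y\}$, and $d=d\,\mathbb E_y[e^{-\delta T_s}]+\kappa Q$. Since $1-\mathbb E_y[e^{-\delta T_s}]=\delta N_s(y)>0$,
$$d=\frac{\kappa Q}{\delta N_s(y)}. \tag{4.6}$$

For $w\in(s,y)$, let
$$O(w)=\mathbb E_y\Big[\int_0^{T_s}e^{-\delta t}\mathbf 1_{\{X_t\le w\}}dt\Big],$$
so that $Q=\int_s^yO(w)\,dw$. No time is spent in $[0,w]$ before $T_w$, and $N_s$ is non-decreasing. Hence
$$O(w)\le N_s(y)-N_w(y)=\mathbb E_y\big[e^{-\delta T_w}N_s(X_{T_w})\big]\le N_s(w).$$
Add these two upper bounds for $O(w)$, integrate, and apply Proposition 4.2:
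$$2Q\le\int_s^y\big(N_s(y)-N_w(y)+N_s(w)\big)\,dw\le(y-s)N_s(y).$$
By (4.6), $d\le\kappa(y-s)/(2\delta)$. Comparing with (3.5) proves (4.5). ∎

**Example 4.1.** The share obtained in a given model can be far above one half. Consider the first example in Section 5 of Azcue et al. (2025), where $Z\sim Beta(1.25,1)$, $r=1.08$, $\lambda=1$, $\delta=0.1$ and $x^*=20$. The zero of $B$ gives $y^\star\approx26.66$, in agreement with their value.

The formulas in their Remark 5.1 give $L=\mathbb E_{y^\star}[e^{-\delta T_{x^*}}]\approx0.7535$ and
$$V_{x^*,y^\star}(x^*)=\frac{y^\star-x^*+Lx^*/2.25}{1-L}.$$
The costs at $x=x^*$ are approximately as follows.

| Strategy | Trigger | Target | Cost |
|---|---|---|---|
| Benchmark | 20 | 20 | 88.9 |
| Reactive, two-level | 20 | 26.66 | 54.2 |
| Optimal | 26.66 | 26.66 | 53.2 |

About 97% of the saving is obtained without paying anyone above the poverty line. These numerical values are not used in any proof.

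## 5 Sharpness in the Special Case $Z_i\sim Beta(\alpha,1)$

We use the family
$$x^*=1,\qquad r=2,\qquad\lambda=\alpha+1,\qquad G_Z(z)=z^\alpha,\qquad0<\delta<1. \tag{5.1}$$
Here $m=1$, $\kappa=1-\delta$ and $\lambda\mathbb E[(1-Z)^2]=2/(\alpha+2)$. For large $\alpha$, losses are small and frequent, and capital stays close to the solution of $\dot x=x-2$.

The idea is to choose $\delta$ so that $y^\star$ is just above $1$. A household then crosses $[s,y^\star]$ at almost constant speed, which produces the factor one half. We must also exclude gains from lifting it well beyond $y^\star$. The next lemma, proved in Appendix A.5, supplies both ingredients. As before, $W(x)=x+V(x)-y^\star-V(y^\star)$.

**Lemma 5.1.** *Consider the family (5.1).*

*(a) For each $y_0\in(1,3/2)$ and all sufficiently large $\alpha$, there is $\delta\in(1/4,1)$ for which $y^\star=y_0$.*

*(b) We always have $y^\star\le2$, and $W(x)\ge\kappa\alpha(x-y^\star)^3/24$ for $x\in[y^\star,2]$.*

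**Theorem 5.1.** *For every $\varepsilon\in(0,1/100]$, there is a model of the form (5.1) such that, for all $s\in[x^*,y^\star)$ and all $x\le x^*$,*
$$\frac{R_s(x)-V(x)}{C(x)-V(x)}\ \ge\ \frac12\cdot\frac{y^\star-s}{y^\star-x^*}-4\varepsilon .$$
*Hence the constant $1/2$ in (4.5) cannot be lowered for any relative position of the eligibility line, even if every strategy with that eligibility line is allowed.*

*Proof.* By Lemma 5.1(a), choose $\alpha\ge24\varepsilon^{-6}$ and $\delta\in(1/4,1)$ with $y^\star=1+\varepsilon$. Given $s\in[1,y^\star)$, put
$$\bar y=y^\star+\varepsilon^2,\qquad c=\frac{s+\bar y}2,\qquad q(x)=\frac{(x-s)(\bar y-x)}2,\qquad\bar q(x)=q(x\wedge2c).$$
Then $q(x)=q(c)-(x-c)^2/2$, with $0\le q(c)\le\varepsilon^2/2$. The minimum of $\bar q$ on $[0,\infty)$ is $q(0)=q(2c)=-s\bar y/2$, which lies in $[-1,-1/2]$. We apply Lemma 2.2(b) to
$$f=V+\kappa\Big(\bar q+\frac\gamma\delta\Big),\qquad\text{where}\quad\gamma=\frac{y^\star-s}2-3\varepsilon^2 .$$

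*The generator condition.* By (3.4), we need
$$(y^\star-x)^++\mathcal L\bar q(x)\ge\gamma,\qquad x\ge1,\ x\ne2c. \tag{5.2}$$
For $x>2c$, the function $\bar q$ is at its minimum. So $\mathcal L\bar q(x)\ge-\delta q(2c)\ge1/8>\gamma$.

For $1\le x<2c$, we have $x^2\le5$ and
$$\mathcal L\bar q(x)=(2-x)(x-c)-\frac{x^2}{\alpha+2}-\delta q(x)\ge p(x)-\varepsilon^2,$$
where $p(x)=(2-x)(x-c)+(x-c)^2/8$. On $[1,y^\star]$,
$$p(x)\ge(x-c)-(x-1)(x-c)\ge x-c-\varepsilon^2 .$$
The function $p$ is concave, and $p(2c)=c(2-2c)+c^2/8>1/10$ because $1\le c\le1.0101$. It follows that $p\ge y^\star-c-\varepsilon^2$ on $[y^\star,2c]$. In both ranges, the left side of (5.2) is at least
$$y^\star-c-2\varepsilon^2=\frac{y^\star-s}2-\frac52\varepsilon^2>\gamma .$$

*The transfer condition.* Up to an additive constant, $x+f(x)$ equals $W(x)+\kappa\bar q(x)$. This function is increasing on $[0,s]$ and vanishes at $s$. It is non-negative on $[s,\bar y]$, since both terms are. For $x\ge\bar y$, Lemma 5.1(b) gives
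$$W(x)\ge W(\bar y)\ge\frac{\kappa\alpha\varepsilon^6}{24}\ge\kappa\ge-\kappa\bar q(x).$$
So it is non-negative on all of $[s,\infty)$, as required.

Lemma 2.2(b) now gives $R_s\ge f$. Since $q(1)\ge-\varepsilon^2$ and $\delta<1$,
$$R_s(1)-V(1)\ge\frac\kappa\delta\Big(\frac{y^\star-s}2-4\varepsilon^2\Big).$$
By (3.5), $C(1)-V(1)=\kappa\varepsilon/\delta$. Dividing and using (2.2) completes the proof. ∎

## 6 Large Savings and Households above the Poverty Line

In the model constructed for Theorem 5.1, the saving is at most $\varepsilon C(x^*)$, so it is small relative to the benchmark. A second lower bound covers the opposite regime.

**Proposition 6.1.** *For all parameter values, every distribution of $Z$ on $(0,1)$ and every $x\le x^*$,*
$$x+V(x)\ge e^{-1}\big(x+R(x)\big).$$
*Consequently, if $\kappa>0$, then for $x\le x^*$*
$$\frac{C(x)-R(x)}{C(x)-V(x)}\ge1-\frac{e-1}{C(0)/V(0)-1}.$$

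*Proof.* Take $x^*=1$. By (2.2), both claims follow from $V(0)\ge\rho/e$, where $\rho=R(0)$. Let
$$F(y)=\delta N_1(y)=1-\mathbb E_y[e^{-\delta T_1}].$$
Each payment of the two-level strategy $(1,y)$ is at most $y$, and the payment times form a renewal process. Hence $\rho\le y/F(y)$ for $y>1$, and so $F(y)\le y/\rho$ for all $y\ge0$. Define
$$f(x)=\frac\rho e\int_1^e\big(1-F(tx)\big)\frac{dt}t .$$
This function is bounded and continuous, and it is continuously differentiable on $(1,\infty)$. The substitution $v=tx$ shows that it is locally absolutely continuous, with
$$f'(x)=-\frac\rho{ex}\big(F(ex)-F(x)\big)\in[-1,0].$$
By Lemma 2.1(a), $\mathcal L(1-F)=0$ almost everywhere on $(1,\infty)$. Applying this at the points $tx$ gives
$$\mathcal Lf(x)=\frac{\rho r}e\int_1^e(t-1)F'(tx)\frac{dt}t\ge0,\qquad x>1 .$$
Since $f'$ is bounded, letting $x\downarrow1$ gives $\mathcal Lf(1)\ge0$. Lemma 2.2(a) yields $V(0)\ge f(0)=\rho/e$. ∎

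The restriction to initially poor households cannot be removed from Theorem 4.1.

**Proposition 6.2.** *For every $\varepsilon\in(0,1)$, there are a model of the form (5.1) and an initial capital $x>x^*$ such that*
$$C(x)-R(x)<\varepsilon\big(C(x)-V(x)\big)\qquad\text{and}\qquad V(x)<\varepsilon R(x).$$

*Proof.* Fix $\delta\in(1-\varepsilon,1)$ and let $\alpha\to\infty$. Let $Y$ start at $x$, suffer the same proportional losses as $X$, and have drift $2(Y-1)$ at all levels. It agrees with $X$ up to and including time $T_1$, and $|Y_t|\le(x+1)e^{2t}$.

The process $e^{-t}(Y_t-2)$ is a martingale with predictable quadratic variation $\frac2{\alpha+2}\int_0^te^{-2u}Y_u^2\,du$. By Doob's inequality, $Y_t\to2+(x-2)e^t$ in probability, uniformly on bounded time intervals. We also have
$$C(x)=\mathbb E_x\big[e^{-\delta T_1}(1-X_{T_1}+1/\delta)\big].$$

If $x>2$, then $T_1\to\infty$ in probability, so $C(x)\to0$. An initial transfer to a level just above $2$ therefore shows that
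$$\limsup_{\alpha\to\infty}V(x)\le2-x,\qquad x\le2. \tag{6.1}$$

Now take $x=2-\zeta$, with $0<\zeta<1$. The limiting path is strictly decreasing and crosses $1$ at time $\log(1/\zeta)$. Hence $\mathbb E_x[e^{-\delta T_1}]\to\zeta^\delta$ and $C(x)\to\zeta^\delta/\delta$.

From time $T_1$ on, any admissible strategy has conditional cost at least $V(X_{T_1})\ge V(1)$. This follows by applying (A.2) to $V$ from that time. A reactive strategy pays nothing before $T_1$, so $R(x)\ge\mathbb E_x[e^{-\delta T_1}]\,V(1)$. By (3.5) and $y^\star\le2$, we have $V(1)\ge1$. Thus $\liminf R(x)\ge\zeta^\delta$, and
$$\limsup_{\alpha\to\infty}\frac{C(x)-R(x)}{C(x)-V(x)}\le\frac{1-\delta}{1-\delta\zeta^{1-\delta}},\qquad\limsup_{\alpha\to\infty}\frac{V(x)}{R(x)}\le\zeta^{1-\delta}.$$
Both bounds are below $\varepsilon$ when $\zeta$ is small. ∎

**Remark 6.1.** The proof of (6.1) applies to every $\delta\in(0,1)$, and $C(0)=1+1/\delta$ in the family (5.1). So the ratio $C(0)/V(0)$ in Proposition 6.1 can be arbitrarily large.

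## 7 Microinsurance

Section 7 of Azcue et al. (2025) considers a fixed microinsurance contract whose premium rate $p$ is below the income generation rate $b$. The insured household follows the same model, with growth rate $r(b-p)/b$, poverty line $x^*b/(b-p)$, and a remaining proportion $\widetilde Z\in[Z,1]$.

**Corollary 7.1.** *Fix such a contract, and define $V$, $R$ and $C$ for the insured model and its poverty line. Then $V(x)\ge2R(x)-C(x)$ for all $x\le x^*b/(b-p)$.*

*Proof.* If $\widetilde Z=1$ almost surely, all three costs equal the initial shortfall. Otherwise, discard the losses with $\widetilde Z=1$. The remaining losses form a Poisson process with proportions in $(0,1)$, so Theorem 4.1 applies. ∎

This covers the proportional, excess-of-loss and total-loss contracts of that paper.

## 8 Conclusion

For an initially poor household in the Kovacevic–Pflug model, at least half of the optimal saving comes from the size of the transfers. Prevention accounts for at most the other half. Moving the eligibility line towards the optimal threshold reduces the worst-case loss linearly, and the constant is exact at every position of the line. For a household that is vulnerable but not yet poor, prevention can account for almost all of the saving.

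These conclusions assume that capital is observed without cost, that transfers carry no fixed fee, and that households do not change their behaviour in response to the programme. Two questions remain open. We have not determined whether the constant $e$ in Proposition 6.1 can be lowered. Nor have we decided whether $R(x^*)/V(x^*)$ is bounded by a universal constant.

## Appendix A: Mathematical Proofs

### A.1 Proof of Lemma 2.1

Two uncontrolled paths driven by the same losses remain ordered, so $N_w$ is non-decreasing. It is bounded by $1/\delta$ and vanishes on $[0,w]$.

Let $\omega=(\lambda+\delta)/r$. Condition on the first loss and substitute $v=1+(x-1)e^{rt}$. For $x>w$, this gives
$$N_w(x)=\frac{(x-1)^\omega}r\int_x^\infty\frac{1+\lambda\mathbb E[N_w(vZ)]}{(v-1)^{\omega+1}}\,dv. \tag{A.1}$$
The numerator is bounded, so $N_w$ is locally Lipschitz on $(w,\infty)$. Differentiation proves (a).

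For $x\ge y$, the bounded function $V_y$ satisfies (A.1) with numerator $\lambda\mathbb E[V_y(vZ)]$. On $[0,y]$ it equals $V_y(y)+y-x$ by definition. Hence $V_y$ is continuous, and so is the numerator. Differentiation proves (b). ∎

### A.2 Proof of Lemma 2.2

Let $\pi$ be admissible, and let $S^c$ be the continuous part of $S$. Between losses, $X^\pi$ is non-decreasing, and it is strictly increasing while above $1$. So it meets each exceptional point at most once between consecutive losses. On any interval free of losses during which it stays at $1$, the process $S$ is constant. The change of variables formula for paths of finite variation therefore gives
$$\begin{aligned}
e^{-\delta t}f(X^\pi_t)-f(x)={}&\int_0^te^{-\delta u}\mathcal Lf(X^\pi_u)\,du+\int_0^te^{-\delta u}f'(X^\pi_u)\,dS^c_u\\
&+\sum_{0\le u\le t}e^{-\delta u}\big[f(X^\pi_u)-f(X^\pi_u-\Delta S_u)\big]+M_t .
\end{aligned} \tag{A.2}$$
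Here $M$ is the compensated sum of the terms $e^{-\delta\tau_i}\big[f(Z_iX^\pi_{\tau_i^-})-f(X^\pi_{\tau_i^-})\big]$. It is a martingale with mean zero because $f$ is bounded.

In case (a), $f'\ge-1$ and each bracket in the sum is at least $-\Delta S_u$. In case (b), for a strategy with eligibility line $s$, we have $S^c=0$ and the same bound on the brackets. In both cases,
$$f(x)\le\mathbb E\big[e^{-\delta t}f(X^\pi_t)\big]+\mathbb E\Big[\int_{0^-}^te^{-\delta u}dS_u\Big].$$
Let $t\to\infty$ and take the infimum over the relevant strategies. ∎

### A.3 Proof of Lemma 3.1

Put $a_{-1}=0$. Then, for all $n\ge0$,
$$\big(\psi(\Phi+n)-\delta\big)a_n=r(\Phi+n-1)a_{n-1}. \tag{A.3}$$
The series converge absolutely and $Z<1$, so expectations may be taken term by term. Equality of the coefficients of $x^{-\Phi-n}$ in (3.2) is exactly (A.3).

The left side of (3.3) is $\lambda\mathbb E[Z(B(x)-B(x/Z))]$. After subtracting $\kappa B(x)$, the coefficient of $x^{1-\Phi-n}$ is
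$$\frac{\lambda+\delta-r-\lambda\mathbb E[Z^{\Phi+n}]}{\Phi+n-1}\,a_n=ra_n-\frac{\psi(\Phi+n)-\delta}{\Phi+n-1}\,a_n=r(a_n-a_{n-1}).$$
This is also its coefficient in $r(x-1)H(x)$, which proves (3.3).

If $P$ is a sum of powers of $x$ with positive coefficients, then $\log P(e^t)$ is convex in $t$ by Hölder's inequality. So $-xP'(x)/P(x)$ is non-increasing. Taking $P=H$ and $P=h$ gives the claims for $x\eta(x)$ and $-xh'(x)/h(x)$. The claim for $\eta$ follows.

Finally, $B$ is strictly decreasing, and $B(x)\to-\infty$ as $x\to\infty$ because $\Phi<1$. Suppose that $B\le0$ throughout $(1,\infty)$. Then $H=-B'$ is integrable near $1$, so
$$(x-1)H(x)\le\int_1^xH(u)\,du\to0\qquad\text{as }x\downarrow1 .$$
The right side of (3.3) then has a non-positive upper limit as $x\downarrow 1$. By Fatou's lemma, the left side has a positive lower limit. This contradiction shows that $B$ is positive near $1$, so it has exactly one zero. ∎

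### A.4 Proof of Lemma 3.2

Write $f(x)=f(x\wedge y)+g(x)$, where $g$ vanishes on $[0,y]$. For the first summand, the identity is the definition of $\mathcal M$. Since $\mathcal Mg(y)=0$ and $\xi_y$ has density $h/H(y)$ on $(y,\infty)$, it remains to show that $\int_y^\infty h(v)\,\mathcal Lg(v)\,dv=0$.

Integrate the derivative term by parts. There are no boundary terms, because $g(y)=0$, $g$ is bounded, and $vh(v)\to0$ as $v\to\infty$. After a change of variable in the loss term, the integral becomes
$$\int_y^\infty g(v)\Big(-\big(r(v-1)h(v)\big)'-(\lambda+\delta)h(v)+\lambda\,\mathbb E\big[h(v/Z)/Z\big]\Big)\,dv .$$
Differentiating (3.2) term by term shows that the expression in the large parentheses is zero. ∎

### A.5 Proof of Lemma 5.1

(a) In the family (5.1),
$$\psi(\theta)=\theta+\frac{\theta(\theta-1)}{\alpha+\theta}.$$
The terms of $B$ with $n\ge1$ are positive. Keeping only $n=0$ and $n=1$ gives
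$$y_0^{\Phi}B(y_0)>\frac2{\psi(\Phi+1)-\delta}-\frac{y_0}{1-\Phi}.$$
For $\delta=1/4$ and $\alpha\to\infty$, we have $\Phi\to1/4$, and the right side tends to $2-4y_0/3>0$. So $B(y_0)>0$ at $\delta=1/4$ for all large $\alpha$.

Fix such an $\alpha$. The quantities $\Phi$ and $a_n$ are continuous in $\delta\in[1/4,1]$, and $a_n/a_{n-1}\to1$ uniformly on this interval. Hence the terms of $B(y_0)$ with $n\ge1$ have a bounded, continuous sum. The term with $n=0$ is continuous for $\delta<1$, and tends to $-\infty$ as $\delta\uparrow1$ because $\Phi\uparrow1$. The intermediate value theorem gives $\delta\in(1/4,1)$ with $B(y_0)=0$.

(b) By (3.6), $2-y^\star=\delta V(y^\star)\ge0$. For $x\in[y^\star,2]$, let
$$D(x)=\lambda\int_{y^\star}^x(v/x)^\alpha W'(v)\,dv .$$
Since $W'\ge0$ and $2(x-1)\le x$, equation (3.7) gives
$$xW'(x)\ge\kappa(x-y^\star)+D(x).$$
Using $\lambda\ge\alpha$ and $x\le2$, we obtain
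$$D'(x)=\lambda W'(x)-\frac{\alpha D(x)}x\ge\frac{\alpha\kappa(x-y^\star)}2 .$$
Thus $D(x)\ge\alpha\kappa(x-y^\star)^2/4$. Since $W'\ge D/2$, a further integration proves the claim. ∎
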